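# The sample complexity of learning halfspaces with margin-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of learning origin-centered halfspaces when the probability of a wrong label is an unknown function of the margin, bounded by 1/2 and with average at most $\eta$. For every centered log-concave density on $\mathbb R^n$ it is
$$\Theta\left(\frac{(n+\log\frac1\delta)(\eta+\epsilon)}{(1-2\eta)^2\epsilon^2}\right).$$
The noise need not be monotonic or smooth. For $\eta$ bounded away from 1/2, this bound is attained in nearly linear time. On the sphere with monotonic noise, iterated regularized least squares attains it for every $\eta$.

**Keywords:** Computational learning theory; Halfspaces; Monotonic noise; Log-concave distributions; Regularized least squares algorithm

## 1. Introduction

Regularized least squares is a general regression method that can also be used for classification. Minh [19] proved that, with the linear kernel, it learns a halfspace to accuracy $\epsilon$ and confidence $1-\delta$ from
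$$O\left(\frac{n\log^2(2/\delta)}{(1-2\eta)^2\epsilon^2}\right)\tag{1}$$
examples. His theorem assumes that the examples are uniform on the sphere and that the noise is monotonic with average rate $\eta$. He proposed improving the bound and weakening both assumptions.

This paper does all three. We allow any centered log-concave marginal, drop monotonicity, and replace (1) by a bound that is optimal in $n$, $\epsilon$, $\delta$ and $\eta$ simultaneously.

### 1.1. Organization of the paper

Sections 2 and 3 define the problem and discuss earlier work. Section 4 describes the algorithms. Section 5 states the results, and Section 6 contains their proofs.

## 2. The binary classification problem

Examples $(x,y)$ are drawn independently from a distribution $\rho$ on $\mathbb R^n\times\{-1,1\}$, where $n\ge2$. We write $\rho_X$ for the law of $x$ and $f_\rho(x)=E[y\mid x]$ for the regression function. The error of a classifier is the $\rho_X$-probability that it differs from the target classifier. A learner must achieve error at most $\epsilon$ with probability at least $1-\delta$.

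Throughout, $0<\epsilon,\delta\le1/8$ and $n_\delta=n+\log(1/\delta)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3. The problem of learning halfspaces

The target is $\operatorname{sgn}(s_0)$, where $s_0=\langle w_0,x\rangle$ is the margin and $w_0$ is an unknown unit vector. Let $\operatorname{err}(w)$ be the error of $\operatorname{sgn}\langle w,x\rangle$.

We call $\rho_X$ *admissible* if it has mean zero and identity covariance, and its projections onto subspaces of dimension at most three have log-concave densities. All isotropic log-concave distributions are admissible. So is the uniform distribution on $\sqrt n\,S^{n-1}$ for $n\ge5$.

### 3.1. Halfspaces with margin-dependent noise

The noise is *margin-dependent* if the label is flipped with probability $\hat\eta(s_0)$, for an unknown measurable $\hat\eta:\mathbb R\to[0,1/2]$. It has rate at most $\eta<1/2$ if $E\hat\eta(s_0)\le\eta$. With $\gamma=1-2\eta$, this says that
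$$f_\rho(x)=g(s_0),\qquad |g|\le1,\qquad a\,g(a)\ge0\ \text{ for all }a,\qquad E|g(s_0)|\ge\gamma.\tag{2}$$
The noise is *monotonic* if $\hat\eta$ is a nonincreasing function of $|s_0|$. Note that (2) allows the labels to be fair coins on a whole band around the boundary.

### 3.2. Previous work

Without noise the sample complexity is $\Theta(n_\delta/\epsilon)$, on the sphere and for log-concave marginals [15,3]. Monotonic noise is due to Bylander [5]. On the sphere, Servedio's Average algorithm [23] has sample complexity (1) up to logarithmic factors. For Gaussian data, averaging also handles nonmonotonic $g$ [20]. Its cost is then of order $n/(A^2\epsilon^2)$, where $A=E[ys_0]$ can be as small as $\gamma^2$ in order.

The closest result is by Matsumoto and Mazumdar [17]. They obtain $\tilde O(n(\eta+\epsilon)/(A^2\epsilon^2))$ for Gaussian data and increasing $g$ satisfying an additional ratio condition. For Gaussian logistic regression, lower bounds of this form are due to Hsu and Mazumdar [11], and sharp upper bounds appear in [6]. Biased Gaussian halfspaces with monotonic noise are treated in [18].

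For log-concave marginals, efficient algorithms are known under Massart noise [9] and Tsybakov noise [8]. Neither condition follows from (2). The agnostic learner of [1] applies to (2), but guarantees only error $O(\eta)+\epsilon$.

Model (2) is also a single-index model. For monotone $g$, the rate $m^{-1/2}$ from $m$ examples is known in fixed dimension under smoothness assumptions [2]. Finite-sample bounds for monotone Lipschitz $g$ appear in [7,29].

## 4. The algorithms

The first algorithm applies the Average rule to differences of examples with nearly equal scores. Let $\psi(s)=e^{-K|s|}$ and $Q=(2/\gamma)^{C_1}$. The absolute constant $K$ is fixed in the proof of Proposition 1, and $C_1$ is then taken sufficiently large. Let $\Pi$ be the projection onto the orthogonal complement of the current vector $w$.

**Algorithm 1 (differences).** Start with $w$ equal to the normalized sum $\sum y_ix_i$ over $\lceil Qn_\delta\rceil$ examples. Let $J=\lceil\log_2(C_1/\epsilon)\rceil$. In stage $j=0,\dots,J-1$, set
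$$r=2^{1/2-j},\quad N=Q(n_\delta+J-j),\quad \tau=\frac r{Q^2},\quad B=\frac Qr,\quad h=\frac{r}{Q^5(\eta+r)},$$
and perform $T=\lceil8QN/h\rceil$ rounds of the following steps.

1. Draw a Poisson number of fresh examples, with mean $B$. Assign each to the cell $I_i=[(i-\frac12)\tau,(i+\frac12)\tau)$, $i\in\mathbb Z$, that contains $\langle w,x\rangle$.
2. If $I_i$ holds exactly two examples $(x,y),(x',y')$, set $v_i=\psi(i\tau)(y-y')\Pi(x-x')$. If $I_0$ holds exactly one example, set $v_0=Q^2y\,\Pi x$. In all other cases set $v_i=0$.
3. Let $v=\sum_iv_i$ and $\xi=hrv/(4N)$. If $\|\xi\|\le r/\sqrt N$, replace $w$ by $(w+\xi)/\|w+\xi\|$.

Return the final $w$.

Differencing and density weighting are classical in semiparametric statistics [27,21], and shrinking slabs around a current estimate appear in [10]. The single-example term is a Perceptron-type step in a band, as in [26,9].

The second algorithm is a minimum distance estimator in the style of Yatracos [28]. Let $\mathcal A$ be the class of intersections of four affine halfspaces.

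**Algorithm 2 (minimum distance).** Given $m$ examples, let $\Delta=C\sqrt{n_\delta/m}$. Return any unit $w$ for which there is a function $\tilde g$, with $|\tilde g|\le1$ and $a\tilde g(a)\ge0$, such that
$$\Big|\frac1m\sum_{i=1}^my_i1_A(x_i)-E[\tilde g(\langle w,x\rangle)1_A(x)]\Big|\le\Delta\,(\rho_X(A)+\gamma)^{1/4}\quad\text{for all }A\in\mathcal A.\tag{3}$$

The third algorithm is for the sphere $\sqrt n\,S^{n-1}$. It is a least squares version of the residual iteration in [12,17].

**Algorithm 3 (iterated regularized least squares).** Let $A_0=E|\langle w,x\rangle|$, which is the same for all unit $w$. Start from any unit $w$. For $j=\lfloor\log_2m\rfloor,\dots,1$, take $m_j=\lfloor m2^{-j}\rfloor$ fresh examples and compute
$$\hat v=\arg\min_v\Big\{\frac1{m_j}\sum_i\big(\langle v,x_i\rangle-y_i+\operatorname{sgn}\langle w,x_i\rangle\big)^2+\|v\|^2\Big\}.$$
Then replace $w$ by the normalization of $A_0w+2\hat v$. Return the final $w$.

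## 5. Main results of the paper

**Theorem 1.** *Let $\rho_X$ be admissible, $0\le\eta<1/2$ and $\epsilon\le c$. Put*
$$m^*=\frac{(n+\log\frac1\delta)(\eta+\epsilon)}{(1-2\eta)^2\epsilon^2}.$$

*(a) There is a learner that, from $Cm^*$ examples, achieves error at most $\epsilon$ with probability at least $1-\delta$, for every $w_0$ and every margin-dependent noise of rate at most $\eta$.*

*(b) Every learner with this guarantee needs $cm^*$ examples, even if it knows $\rho_X$ and only has to handle monotonic noise.*

**Remark 1.** A linear change of variables extends Theorem 1 to every centered log-concave density. Compared with (1), the bound gains a factor $\eta+\epsilon$, and its confidence term is additive. For $\eta\le\epsilon$ it equals the noise-free sample complexity.

**Theorem 2.** *Let $\rho_X$ be admissible and let the noise be margin-dependent of rate at most $\eta$. With probability at least $1-\delta$, Algorithm 1 draws*
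$$m\le\frac{C\,(n+\log\frac1\delta)(\eta+\epsilon)}{(1-2\eta)^{C}\epsilon^2}$$
*examples and returns $w$ with $\operatorname{err}(w)\le\epsilon$. It does not need to know $\rho_X$, and it uses $O(mn+m\log m)$ arithmetic operations.*

**Remark 2.** Algorithm 1 is polynomial in all parameters, and is optimal up to a constant factor for, say, $\eta\le0.49$. We have not optimized its exponent of $1-2\eta$. The exponent 2 in Theorem 1 comes from Algorithm 2, which uses $\rho_X$ and is not claimed to be efficient.

**Remark 3.** A single linear least squares fit is not even consistent in this generality. For $x$ uniform on $[-1,1]^2$ and $y=\operatorname{sgn}(x_1+ax_2)$ with $0<a<1$, it converges to a multiple of $E[yx]=(\frac12-\frac{a^2}6,\frac a3)$. This vector is not parallel to $(1,a)$.

In the setting of [19], the optimal bound is attained efficiently at every noise rate.

**Theorem 3.** *Let $\rho_X$ be uniform on $\sqrt n\,S^{n-1}$, $n\ge2$. Let the flip probability be a nonincreasing function of $|s_0|$, with values in $[0,1]$ and mean $\eta<1/2$. With probability at least $1-\delta$, Algorithm 3 returns $w$ with*
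$$\operatorname{err}(w)\le C\left(\frac1{1-2\eta}\sqrt{\frac{\eta\,n_\delta}m}+\frac{n_\delta}{(1-2\eta)^2m}\right).$$
*Thus $Cm^*$ examples suffice, without knowledge of $\eta$, $\epsilon$ or $\delta$.*

## 6. Proofs of main results

### 6.1. Proof methodology

The expected progress from the pairs in Algorithm 1 is essentially $-\int gM'$, for a function $M$ that does not depend on the noise. The main observation is that $M$ is log-concave. Hence $-M'$ changes sign only once, as $g$ does. The two sign changes may occur at different points, and we show that the single-example term compensates for the loss between them.

We use Prékopa's theorem [22], that marginals of log-concave functions are log-concave, and the following known facts.

**Lemma 1.** *Let $\phi$ be the density of a projection of an admissible distribution onto at most three dimensions. There is an absolute constant $0<\varrho\le1$ such that the following hold.*

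*(a) $\phi(z)\le Ce^{-c\|z\|}$ for all $z$, and $\phi(z)\ge c$ for $\|z\|\le\varrho$. In particular, $\operatorname{err}(w)\asymp\|w-w_0\|$ for unit $w$.*

*(b) $\phi(\alpha z+(1-\alpha)z')\ge e^{-C(1-\alpha)}\phi(z)$ for $0\le\alpha\le1$ and $\|z'\|\le\varrho$.*

*(c) Any log-concave density $f$ on $\mathbb R$, with distribution function $F$, satisfies $f\ge\min(F,1-F)\sup f$. If $F$ and $1-F$ vary by at most a factor $L$ on an interval, then so does $f$.*

For (a) see [16,13]. Part (b) follows from (a) and log-concavity. Part (c) follows from the concavity of $f\circ F^{-1}$ [4].

### 6.2. The difference algorithm

Fix a round in which $\|w-w_0\|^2\le\frac32r^2$. Write $w_0=w\cos\theta+u\sin\theta$ with $u\perp w$ a unit vector. Then $0\le\theta\le2\pi/3$ and $\sin\theta\le2r$. Put $s=\langle w,x\rangle$ and $t=\langle u,x\rangle$. For a unit vector $e\perp w$, put $t_e=\langle e,x\rangle$.

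We write $\phi$ for the joint density of whichever coordinates appear as its arguments. Let $\|\chi\|_V$ be the sum of $\sup|\chi|$ and the total variation of $\chi$. Let $\omega(t)=e^{c_0|t|}$, where $c_0$ is a quarter of the decay constant in Lemma 1(a). Until the final count of examples, constants do not depend on $C_1$.

**Lemma 2.** *Let $|G|\le1$ and $|W|\le C\omega$. The function $f_W(s)=\int W(t_e)\phi(s,t_e)\,dt_e$ satisfies $\|f_W\|_V\le C$, and*
$$\big|E[(G(s_0)-G(s\cos\theta))\chi(s)W(t_e)]\big|\le Cr\|\chi\|_V.$$

**Proof.** Use coordinates $(s,z)$ on the span of $w,u,e$. For fixed $z$, the function $\phi(\cdot,z)$ is unimodal, so its total variation is at most $Ce^{-c\|z\|}$. This gives the first claim.

The second claim is trivial if $\theta>\pi/4$. Otherwise let $\Xi=\chi W\phi$. After a shift in $s$, the expectation equals
$$\iint G(s\cos\theta)\,[\Xi(s-t\tan\theta,z)-\Xi(s,z)]\,ds\,dz.$$
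Its absolute value is at most $\tan\theta\int|t|\,\|\Xi(\cdot,z)\|_V\,dz\le Cr\|\chi\|_V$. ∎

Let $f$ be the density of $s$, and let $f_e$ be $f_W$ for $W(t)=t$. For $\theta>0$, the line $\{s_0=a\}$ has equation $t=b(a,s)$, where $b(a,s)=(a-s\cos\theta)/\sin\theta$. Define
$$k(s,b)=\iint_{t'<b<t}(t-t')\,\phi(s,t)\phi(s,t')\,dt\,dt',$$
$$M(a)=\sin\theta\int\psi(s)\,k(s,b(a,s))\,ds,\qquad H(a)=\frac1{\tau\sin\theta}\int_{I_0}\phi(s,b(a,s))\,ds.$$
By Prékopa's theorem, $k$, $M$ and $H$ are log-concave. Pairs with both $t,t'>b$ cancel by antisymmetry, so
$$M(a)=\sin\theta\;E\big[1_{\{s_0>a\}}\psi(s)(tf(s)-f_u(s))\big].\tag{4}$$
Hence $M$ is absolutely continuous, and
$$M'(a)=-\int\psi(s)\,(bf(s)-f_u(s))\,\phi(s,b)\,ds,\qquad b=b(a,s).$$
A line through the interior of the convex support of $\phi$ meets its boundary at most twice. By dominated convergence, $M'$ is therefore continuous where $M>0$.

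**Lemma 3.** *The vectors $v_i$ are independent, $\|Ev\|\le CQ$, and for every unit $e\perp w$,*
$$\sum_iE\big[\langle v_i,e\rangle^2\exp(|\langle v_i,e\rangle|/Q^3)\big]\le CQ^3(\eta+r)/r.\tag{5}$$
*If $\theta>0$, then*
$$E\langle v,w_0\rangle\ge\int|g(a)|\kappa(a)\,da-\frac{Cr}Q,\qquad\kappa(a)=-\frac{\operatorname{sgn}(a)M'(a)}r+\frac Q2|a|H(a).\tag{6}$$

**Proof.** Independence follows from Poisson sampling. Define
$$S_e(\chi)=E\big[g(s_0)\chi(s)(t_ef(s)-f_e(s))\big].$$
The last factor has conditional mean zero given $s$. Thus Lemma 2 gives $|S_e(\chi)|\le Cr\|\chi\|_V$. Also $|S_e(\chi)|\le C\sup|\chi|$.

Let $p_i=\Pr(s\in I_i)\le C\tau$, and let $\tilde\psi=\psi(i\tau)e^{-Bp_i}$ on $I_i$. Note that $B\tau=1/Q$ and $B^2\tau=1/r$. The pairs contribute to $E\langle v,e\rangle$ the amount
$$B^2\sum_iE\Big[1_{I_i}(s)\tilde\psi(s)g(s_0)\int_{I_i}(t_ef(s')-f_e(s'))\,ds'\Big]=\frac{S_e(\tilde\psi)+O(\tau)}r=\frac{S_e(\psi)}r+O(1/Q).$$
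The first equality holds because the oscillations of $f$ and $f_e$ over the cells have bounded sum. The second holds because $\tilde\psi-\psi$ is the sum of a function bounded by $K\tau$ and a function of $V$-norm $O(B\tau)$. The contribution is thus $O(1)$. Moreover, (4) gives $\sin\theta\,S_u(\psi)=-\int gM'$.

The single-example term has mean $Q^2Be^{-Bp_0}E[1_{I_0}(s)g(s_0)\Pi x]$, of norm at most $CQ$. Since $\langle\Pi x,w_0\rangle=s_0-s\cos\theta$, its inner product with $w_0$ is at least
$$\frac Q2\int|g(a)||a|H(a)\,da-CQ\tau.$$
This proves (6) and the bound on $\|Ev\|$.

The single-example term contributes at most $CQ^4B\tau=CQ^3$ to (5). For the pairs, let $\sigma(s)$ be the sign of the center of the cell containing $s$, with $\sigma=1$ on $I_0$. Let $\bar f_\omega$ be the cellwise average of $f_\omega$. A pair contributes only if one of its labels differs from $\sigma$. So the pairs contribute at most
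$$\frac Cr\,E\big[(1-\sigma(s)g(s_0))\,\omega(t_e)\,\bar f_\omega(s)\big].$$
If $\theta>\pi/4$, this expectation is at most $C\le C'r$. Otherwise, Lemma 2 and the bound $\int|f_\omega-\bar f_\omega|\le C\tau$ show that it is at most
$$\int(1-|g(s\cos\theta)|)f_\omega(s)^2\,ds+Cr.$$
By Cauchy–Schwarz, $f_\omega^2\le Cf$. A second use of Lemma 2 bounds the last display by $C\,E[1-|g(s_0)|]+Cr\le C(\eta+r)$. ∎

**Proposition 1.** *If $r^2/16\le\|w-w_0\|^2\le\frac32r^2$, then $E\langle v,w_0\rangle\ge r/Q$.*

**Proof.** Here $r/8\le\sin\theta\le2r$.

*Step 1: the choice of $K$.* Fix $a$ with $M(a)>0$. Consider the log-concave probability density
$$q(s)=\sin\theta\,\psi(s)\,k(s,b(a,s))/M(a).$$
For $d=\pm\varrho$, make the substitution $(s,t,t')\mapsto(1-\lambda)(s,t,t')+\lambda(d,0,0)$ in the integral defining $M$. Lemma 1(b) and Jensen's inequality give, for $0<\lambda\le1/2$,
$$\log\frac{M((1-\lambda)a+\lambda d\cos\theta)}{M(a)}\ge-C_0\lambda+K\,E_q\big[|s|-|(1-\lambda)s+\lambda d|\big],$$
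where $C_0$ does not depend on $K$. Divide by $\lambda$, let $\lambda\to0$, and choose the better sign of $d$. We obtain
$$K\big(E_q|s|+\varrho\,|E_q\operatorname{sgn}s|\big)\le C_0+(1+|a|)\,|M'(a)|/M(a).$$
Fix $K=2(C_0+1)/\varrho$. Call $a$ *flat* if $(1+|a|)|M'(a)|\le M(a)$. At a flat point, $E_q|s|\le1$, and both $\{s>0\}$ and $\{s<0\}$ have $q$-mass at least $1/4$.

*Step 2: flat points.* We claim that, for $\zeta\ge1/Q$,
$$a\text{ flat and }M(a)\ge\zeta r^2\quad\Longrightarrow\quad H(a)\ge c\zeta^2r.\tag{7}$$
Since $k\le C$, we have $q\le C/(\zeta r)$. So $I_0$ has $q$-mass at most $C/Q\le1/8$. Also $\sup q\ge1/8$, because $E_q|s|\le1$. By Lemma 1(c), $q\ge1/64$ on $I_0$. Hence $k(s,b(a,s))\ge c\zeta r$ on $I_0$.

For $s\in I_0$, apply Lemma 1(c) to the conditional law of $t$ given $s$. Since $\phi(s,0)\ge c$, the smaller of its two tails at $b$ is at most $C\phi(s,b)$. Cauchy–Schwarz then gives $k(s,b)\le C\sqrt{\phi(s,b)}$. Thus $\phi(s,b(a,s))\ge c\zeta^2r^2$ on $I_0$, which proves (7).

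*Step 3: the size of $M$.* Let $p=p(a)=\min\{\Pr(s_0>a),\Pr(s_0<a)\}$. We claim that
$$p^Cr^2\le M(a)\le Cr^2.\tag{8}$$
The upper bound is trivial for $\theta>\pi/4$. Otherwise it follows by integrating $k(s,b)\le Ce^{-c|b|}$.

For the lower bound, assume by symmetry that $a\ge0$, and let $p>0$. We have $\Pr(s_0>a+cp)\ge p/2$ and $\int\sqrt\phi\le C$. So there is a point $z$ of the plane with $s_0(z)>a+cp$ and $\phi(z)\ge cp^2$. It satisfies $\|z\|\le C\log(1/p)$.

Apply Lemma 1(b) with $\alpha=a/s_0(z)$. It shows that $\phi\ge cp^2$ on a disc of radius $l=cp^2$ centered at the point $\alpha z$ of the line $\{s_0=a\}$. Hence, for $s$ in an interval of length $l\sin\theta$, we have $k(s,b(a,s))\ge cl^3p^4$ and $\psi(s)\ge p^C$. This proves (8).

*Step 4: the sign of $\kappa$.* Let $a^*$ maximize $M$. It is flat, and $M(a^*)\ge M(0)\ge cr^2$. So $H(a^*)\ge cr$ by (7). Also $H(0)\ge cr$ by Lemma 1(a). By log-concavity, $H\ge cr$ between $0$ and $a^*$.

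The first term of $\kappa$ can be negative only between $0$ and $a^*$. By (8), $M\asymp r^2$ on $[-\varrho/2,\varrho/2]$, so concavity of $\log M$ gives $|(\log M)'(0)|\le C$. Therefore $|M'|\le CM\le Cr^2$ between $0$ and $a^*$. It follows that $\kappa\ge-Cr$ everywhere. For a suitable $C'$ and $|a|\ge C'/Q$, it also follows that $\kappa(a)\ge0$, and that $\kappa(a)\ge cr$ if $a$ lies between $0$ and $a^*$.

Let $D=\{a:p(a)\ge\gamma/8\}$. With $\zeta=(\gamma/8)^C$, we have $M(a)\ge\zeta r^2$ and $1+|a|\le1/\zeta$ on $D$. Take $a\in D$ with $|a|\ge C'/Q$, not between $0$ and $a^*$. If $a$ is not flat, the first term of $\kappa(a)$ is at least $\zeta^2r$. If it is flat, the second term is at least $c\zeta^2r$ by (7).

Finally, $\int_D|g|\ge c\gamma$, because $s_0$ has bounded density and $\Pr(s_0\notin D)\le\gamma/4$. Now (6) gives
$$E\langle v,w_0\rangle\ge c\zeta^2\gamma r-Cr/Q\ge r/Q$$
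when $C_1$ is large enough. ∎

**Proof of Theorem 2.** Since $\Pr(|s_0|\le c\gamma)\le\gamma/2$, we have $E[ys_0]=E|g(s_0)s_0|\ge c\gamma^2$. By Bernstein's inequality, the initial vector has $\langle w,w_0\rangle>0$ with probability at least $1-\delta/4$. In that case $\|w-w_0\|\le\sqrt2$.

Let $\Phi=\|w-w_0\|^2$. We show that a stage starting with $\Phi\le r^2$ ends with $\Phi\le r^2/4$, except with probability $CQ^2e^{-N/8}$.

Consider a round with $\Phi\le\frac32r^2$. Put
$$Z=e^{N\Phi/r^2},\qquad X=\frac hr\langle v,w_0\rangle,\qquad Y=\frac{N\|\xi\|^2}{r^2}=\frac{h^2\|v\|^2}{16N},$$
and let $Z'$ be the value of $Z$ after the round. Since $\xi\perp w$, normalizing $w+\xi$ is a projection onto the unit ball, which does not increase the distance to $w_0$. Therefore
$$Z'/Z\le\exp\big((-X/2+Y)1_{\{Y\le1\}}\big)\le\tfrac12(1+e^{-X})+4Y.$$
The last step uses the arithmetic–geometric mean inequality, together with $e^{-X1_{\{Y\le1\}}}\le e^{-X}+Y$ and $e^{2Y1_{\{Y\le1\}}}\le1+7Y$.

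Apply $e^{-z}\le1-z+z^2e^{|z|}$ to each cell. Independence, (5) and the choice of $h$ give
$$Ee^{-X}\le\exp(-EX+Ch/Q^2).$$
Lemma 3 also gives $E\|v\|^2\le CnQ^3(\eta+r)/r$, so $EY\le Ch/Q^2$.

If $\Phi\ge r^2/16$, then $EX\ge h/Q$ by Proposition 1. Otherwise $Z\le e^{N/16}$, and $|EX|\le ChQ$ by Lemma 3. In both cases, conditionally on the past,
$$EZ'\le\Big(1-\frac h{8Q}\Big)Z+ChQ\,e^{N/16}.\tag{9}$$

Stop the process if $\Phi$ exceeds $\frac32r^2$. By (9), the stopped value of $Z$ has mean at most $e^N+CQ^2Ne^{N/16}$. So stopping occurs with probability at most $CQ^2e^{-N/2}$. Iterating (9) also gives
$$E[Z_T1_{\{\text{not stopped}\}}]\le1+CQ^2e^{N/16}.$$
Markov's inequality at level $e^{N/4}$ now proves the claim about one stage.

The failure probabilities of the stages sum to at most $\delta/4$. After the last stage $\|w-w_0\|\le\sqrt2\,\epsilon/C_1$, so $\operatorname{err}(w)\le\epsilon$. The number of examples drawn in the stages is Poisson with mean
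$$\sum_jTB\le9Q^7\sum_j\frac{N(\eta+r)}{r^2}\le CQ^8\,\frac{n_\delta(\eta+\epsilon)}{\epsilon^2}.$$
It exceeds twice its mean with probability at most $\delta/4$. Each example costs $O(n)$ operations, apart from sorting into cells. ∎

### 6.3. The minimum distance estimator

**Proposition 2.** *Let $g$ satisfy (2). Let $w$ be a unit vector at angle $\theta$ from $w_0$, and let $|\tilde g|\le1$ with $a\tilde g(a)\ge0$. Suppose that*
$$\big|E[(g(s_0)-\tilde g(\langle w,x\rangle))1_A]\big|\le2\Delta(\rho_X(A)+\gamma)^{1/4}\quad\text{for all }A\in\mathcal A.$$
*Then $\theta\le C\Delta/\gamma$.*

**Proof.** Assume $\theta>0$. Project onto a plane with coordinates in which $w_0=(1,0)$ and $w=(\cos\theta,\sin\theta)$. Let $\phi$ be the density there, and regard $g$ and $\tilde g$ as functions on this plane.

*Step 1: Lebesgue averages.* Let $p\ge\gamma/8$. Call a parallelogram $R$ *$p$-regular* if it has probability at most $Cp$, and $\phi\ge cp/|R|$ on its concentric double $2R$. We claim that then
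$$\Big|\frac1{|R|}\int_R(g-\tilde g)\Big|\le C\Delta p^{-3/4}.\tag{10}$$

The average equals $E[(g-\tilde g)1_R\chi]$, where $\chi=1/(|R|\phi)$ is convex and bounded by $C/p$ on $2R$. Take affine coordinates in which $R=[-1,1]^2$. By mollification we may assume that $\chi$ is smooth. Convexity gives $\|\nabla\chi\|\le C/p$ on $R$ and $2|\partial_{12}\chi|\le\partial_{11}\chi+\partial_{22}\chi$. The divergence theorem then gives $\int_R|\partial_{12}\chi|\le C/p$.

Integrating from the corner $(-1,-1)$ now represents $1_R\chi$ as a signed mixture of indicators of subrectangles, with total weight at most $C/p$. Each subrectangle corresponds to a set in $\mathcal A$ of probability at most $Cp$. This proves (10).

*Step 2: regular parallelograms.* Let $a_0=0$ and $a_1=\varrho/4$. For $k\ge1$, define $a_{k+1}$ by $\Pr(s_0>a_{k+1})=\frac12\Pr(s_0>a_k)$. Put $d_k=a_{k+1}-a_k$. By Lemma 1, $d_{k+1}\asymp d_k\le C$, and the density of $s_0$ is of order $2^{-k}/d_k$ on $[a_k,a_{k+2}]$. By log-concavity, $d_1\ge d_2\ge\cdots$.

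We can therefore choose nonincreasing powers of two $\ell_k\asymp d_k$ with $\ell_k\le\frac14\min(d_0,d_{k+1})$. Let $\mathcal I_k$ consist of the intervals $[a,a+\ell_k]$ with $a_k\le a\le a_{k+1}$. For $k=0$, allow $-a_1\le a\le a_1$.

For $I\in\mathcal I_0$, let $R_I=I\times[-\varrho/4,0]$. For $k\ge1$, consider the conditional law on the line $\{s_0=a_{k+2}\}$. Let its interquartile segment have center $z$ and length $L$. By Lemma 1(c), $\phi\ge c2^{-k}/(d_kL)$ on this segment. By Lemma 1(a), the segment then lies within distance $C(k+1)$ of the origin. For $I\in\mathcal I_k$, put
$$R_I=\{(a/a_{k+2})z+(0,t):a\in I,\ |t|\le cL\}.$$
For $a$ in the concentric double of $I$, the ratio $\alpha=a/a_{k+2}$ satisfies $\alpha\ge c$ and $1-\alpha\ge cd_k/(k+1)$. By Lemma 1(b), every translate of $R_I$ by a vector of length at most $cd_k/(k+1)$ is $2^{-k}$-regular. The same holds for $k=0$ by Lemma 1(a).

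*Step 3: translation.* Consider only $k$ with $2^{-k}\ge\gamma/8$. The average of $g$ over $R_I$ equals its average $\bar g(I)$ over $I$. A translation orthogonal to $w$ does not change the average of $\tilde g$. Hence (10) gives
$$|\bar g(I+\xi)-\bar g(I)|\le C\Delta2^{3k/4}\qquad\text{for }I\in\mathcal I_k,\quad|\xi|\le\frac{cd_k\sin\theta}{k+1}.$$
Any two members of $\mathcal I_k$ are joined by $C(k+1)/\sin\theta$ such shifts. Some member of $\mathcal I_0$ has $\bar g\le0$. The last member of $\mathcal I_k$ can be partitioned into members of $\mathcal I_{k+1}$. Induction on $k$ therefore gives
$$\bar g(I)\le C\Delta2^{3k/4}(k+1)/\sin\theta\qquad(I\in\mathcal I_k).$$

If $\theta>\pi/2$ and $\sin\theta<c/(k+1)$, we argue differently. For $I\in\mathcal I_k$ with $I\subset[0,\infty)$, we then have $\langle w,x\rangle<0$ almost everywhere on $R_I$. So $\tilde g\le0$ there, and (10) gives $\bar g(I)\le C\Delta2^{3k/4}$.

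In all cases, $\bar g(I)\le C\Delta2^{3k/4}(k+1)^2/\theta$ for $I\in\mathcal I_k$ contained in $[0,\infty)$. The omitted scales have probability at most $\gamma/4$, so
$$E[g(s_0)1_{\{s_0>0\}}]\le\frac\gamma4+\frac{C\Delta}\theta\sum_k2^{-k/4}(k+1)^2.$$
The negative half-line is treated in the same way. Thus $\gamma\le\gamma/2+C\Delta/\theta$. ∎

**Proof of Theorem 1(a).** For $\eta\le1/4$, use Theorem 2. For $\eta>1/4$, run Algorithm 2 with $m=\lceil Cn_\delta/(\gamma\epsilon)^2\rceil$.

We use the following theorem of Li, Long and Srinivasan [14]. Let a class of sets have VC dimension $d$, let $0<\alpha,\nu\le1/2$, and let $m\ge C(d\log\frac1\nu+\log\frac1\delta)/(\alpha^2\nu)$. Then, with probability at least $1-\delta$, the empirical and true probabilities of every set in the class satisfy $|\hat p-p|\le\alpha(\hat p+p+\nu)$.

Apply this to the sets $A\times\{1\}$ and $A\times\{-1\}$ with $A\in\mathcal A$, for which $d=O(n)$. For each $k\ge1$ with $\nu=2^{-k}\ge\gamma/4$, use failure probability $\delta2^{-k}$ and $\alpha=C\sqrt{kn_\delta/(\nu m)}\le1/2$. Given $A$, choose $\nu\asymp\rho_X(A)+\gamma$. The deviation is then at most $C\sqrt{k\nu n_\delta/m}\le C\nu^{1/4}\sqrt{n_\delta/m}$.

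So the true pair $(w_0,g)$ satisfies (3) with probability at least $1-\delta$. On this event, any output of Algorithm 2 satisfies the hypothesis of Proposition 2. Its error is therefore at most $C\Delta/\gamma\le\epsilon$. ∎

### 6.4. The lower bound

We use logistic noise, as Hsu and Mazumdar [11] do for Gaussian data.

**Proof of Theorem 1(b).** Fix a unit vector $w_1$. By a volume argument and Lemma 1(a), there is a set $\mathcal W\ni w_1$ of at least $e^{4n}$ unit vectors within distance $C\epsilon$ of $w_1$, any two of which disagree with probability more than $2\epsilon$. A successful learner identifies the target within $\mathcal W$.

For $w\in\mathcal W$, put $s=\langle w_1,x\rangle$ and $\xi=\langle w-w_1,x\rangle$. If $b\ge C_2\epsilon$ with $C_2$ large, Lemma 1(a) gives
$$E\big[|\xi|^je^{(2|\xi|-|s|)/b}\big]\le C\epsilon^j\min(b,1),\qquad j=0,2.\tag{11}$$
Let $P_{w,b}$ be the law with regression function $\tanh(\langle w,x\rangle/(2b))$. Its noise is monotonic, its noise rate is at most $Cb$, and $E|f_\rho|\ge c\min(1,1/b)$. Hence $b=c\eta/\gamma$ gives rate at most $\eta$ for every $w$.

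Suppose first that $\eta\ge C_3\epsilon$, with $C_3$ large enough that (11) applies to this $b$. The second derivative of $\log(1+e^z)$ is at most $e^{-|z|}$. So Taylor's formula and (11) give
$$\mathrm{KL}(P_{w,b}\,\|\,P_{w_1,b})\le C\epsilon^2\min(b,1)/b^2\le C\epsilon^2\gamma^2/\eta.$$
Fano's inequality yields $m\epsilon^2\gamma^2/\eta\ge cn$. The two error probabilities of any test between two hypotheses sum to at least $\frac12e^{-m\mathrm{KL}}$ [24, Chapter 2]. This yields $m\epsilon^2\gamma^2/\eta\ge c\log(1/\delta)$. Together these give $m\ge cm^*$.

Suppose next that $\eta<C_3\epsilon$, so that $m^*\asymp n_\delta/\epsilon$. Use noise-free labels. By (11) with $j=0$ and $b=C_2\epsilon$, each noise-free law has divergence at most $C\epsilon$ from $P_{w_1,b}$. Fano's inequality gives $m\ge cn/\epsilon$. Two members of $\mathcal W$ label the whole sample identically with probability at least $(1-C\epsilon)^m$. This must be at most $2\delta$, so $m\ge c\log(1/\delta)/\epsilon$. ∎

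### 6.5. The iterated regularized least squares algorithm

**Proof of Theorem 3.** Consider step $j$. Let $\theta$ and $\theta'$ be the angles between $w$ and $w_0$ before and after the step, and let $\tilde y=y-\operatorname{sgn}\langle w,x\rangle$. By rotational symmetry,
$$b:=E[\tilde yx]=Aw_0-A_0w,\qquad A=E[ys_0].$$
As in [23,19], monotonicity and Chebyshev's association inequality give $A\ge\gamma A_0\ge c\gamma$.

For every unit $e$, we claim that
$$E\big[1_{\{\tilde y\ne0\}}\exp|\langle e,x\rangle|\big]\le C(\eta+\theta).\tag{12}$$
If $\tilde y\ne0$, then either the label was flipped or $w$ and $w_0$ disagree at $x$. For the first event, use $E[\exp|\langle e,x\rangle|\mid s_0]\le C\exp|s_0|$ and the association inequality. For the second, let $z$ be the projection of $x$ onto the plane of $w$ and $w_0$. The event has probability $\theta/\pi$ and is independent of $(\|z\|,x-z)$. Since $|\langle e,x\rangle|\le\|z\|+|\langle e,x-z\rangle|$, (12) follows.

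Let $\hat b$ and $\hat\Sigma$ be the empirical means of $\tilde yx$ and $xx^T$, and let $\mu_j=(n_\delta+j)/m_j$. Suppose $\mu_j\le1$. We use (12) with Bernstein's inequality on a $1/2$-net of the unit sphere, and the sub-Gaussian covariance bound [25, Theorem 4.6.1]. With probability at least $1-\delta2^{-j}$, they give
$$\|\hat b-b\|\le C\big(\sqrt{(\eta+\theta)\mu_j}+\mu_j\big),\qquad\|\hat\Sigma-I\|\le C\sqrt{\mu_j}.$$
Also $\|b\|\le C(\eta+\theta)$ by (12). Since $\hat v=(\hat\Sigma+I)^{-1}\hat b$,
$$A_0w+2\hat v-Aw_0=(\hat\Sigma+I)^{-1}\big[2(\hat b-b)+(I-\hat\Sigma)b\big].$$
Therefore
$$\theta'\le\frac C\gamma\big(\sqrt{(\eta+\theta)\mu_j}+\mu_j\big)\le\frac\theta8+C\Big(\frac{\sqrt{\eta\mu_j}}\gamma+\frac{\mu_j}{\gamma^2}\Big).$$
This inequality is trivial when $\mu_j>1$.

When the recursion is unrolled, step $j$ receives weight $8^{1-j}$, while $\mu_j\le2^{j+1}(n_\delta+j)/m$. The resulting series converge, and the initial angle contributes $O(m^{-3})$. The error equals the final angle divided by $\pi$, so the theorem follows. ∎

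## 7. Conclusion and future directions

Neither the symmetry of the marginal nor the monotonicity of the noise affects the order of the sample complexity: it is $\Theta(m^*)$ for every admissible marginal. We attain this bound efficiently when $\eta$ is bounded away from 1/2, and for every $\eta$ in the setting of [19]. We do not know whether the factor $(1-2\eta)^{-2}$ can be attained in polynomial time in general. It would also be interesting to treat marginals with heavy tails, where the log-concavity of $M$ is no longer available.
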